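# The Exact Limits of Bounded-Memory Feedback Optimization for Monotone Systems without Timescale Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online Feedback Optimization (OFO) drives a plant toward an optimal steady state using output measurements and a steady-state model. For monotone plants, gradient controllers can converge at every gain under a small-gain condition, which is enforced by regularization at the expense of optimality. We determine how much of this loss is unavoidable. Consider all monotone plants, possibly nonlinear, whose steady-state map belongs to a compact family up to an unknown constant output offset, with box input constraints and any continuous loss. We prove that the best worst-case asymptotic loss of controllers with compact state space, over all initial conditions and as the offset range grows, is the value of a game defined by steady-state data alone. A finite-state hysteresis controller achieves this value within any tolerance, at every sampling rate. No sampled controller, even with unbounded memory, can beat it while keeping a bounded recovery time under small measurement errors. For a known linear sensitivity and smooth convex costs, strictly convex in the input, we characterize when the value is zero, show that every non-redundant output bound makes it positive, and compute the minimax input error for scalar plants.

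## I. Introduction

Online Feedback Optimization (OFO) places an optimization algorithm in closed loop with a physical plant [1]. The controller knows how the steady-state output responds to the input, and measurements supply the effect of the disturbances. Since the plant dynamics are not modeled, convergence is usually obtained by making the controller much slower than the plant [2], [3]. This *timescale separation* limits responsiveness and requires a bound on how slow the plant can be.

For linear plants, it can be removed by an estimator built on a dynamic model [4]. Bianchi and Dörfler instead gave conditions under which the usual gradient controller converges for every gain [5], [6]. For monotone plants, their conditions involve only the steady-state map and the cost [6]. They include a small-gain inequality, which in general has to be enforced by regularization, and regularization moves the equilibrium away from the optimum. Output constraints, multiple minimizers, and the design of controllers tailored to avoid timescale separation are left open in [6].

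These issues lead to a common question: if the plant is only known to be monotone, with a given steady-state sensitivity, how well can *any* controller do?

Known converse results do not answer it. When the monotone small-gain condition [7]–[9] fails, delays can produce oscillations in certain classes of systems [10], and there is an analogous converse for asynchronous linear iterations [11]. These results concern a fixed feedback law. A different controller might probe the plant, wait for its response, or adapt its own gain [12].

*Contributions:* We answer the question for controllers with compact state space, in the worst case over monotone plants, constant output offsets and initial conditions.

1. The best asymptotic loss is the value $V$ of a game that contains no plant dynamics (Theorem 1). The loss is any continuous function, so nonconvex costs, constraint violations and uncertain sensitivities are covered. For bounded offsets, $V$ is achieved within any tolerance by a controller that remembers only the order in which quantized outputs were last seen.
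2. For finite-state controllers, the lower bound is realized by attracting periodic orbits. For arbitrary sampled controllers, including adaptive ones, no level below $V$ admits a bounded recovery time under small measurement errors (Theorem 2).
3. For convex problems with known linear sensitivity, we solve the game in several cases. The threshold in [6, Cor. 1] cannot be improved by any compact controller, except at equality. Every non-redundant output bound forces $V>0$. In the scalar quadratic case, suitably centered regularization approaches the minimax input error (Theorems 3 and 4, Corollaries 1 and 2).

The worst-case plants are nonlinear, and we do not claim the lower bounds for the subclass of linear plants.

The proofs adapt three ideas from other areas. These are the latest appearance record and the recursive solution of Muller games [13], [14], the principle that finite-state systems cannot distinguish fairness from fairness with an unknown bound [15], and Smale's embedding of arbitrary dynamics in monotone systems [16].

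Section II states the problem and Section III presents the main results. Section IV gives explicit conditions, Section V gives examples, and Section VI lists open questions. Proofs are in the appendix.

### A. Notation and background

Inequalities, $\min$, $\max$, $\liminf$, $\limsup$, $|\cdot|$, the positive part $(\cdot)_+$ and the median $\operatorname{med}$ of three vectors are elementwise. A scalar added to a vector is added to each entry. We write $\|\cdot\|$ for the maximum norm, $\varrho$ for the spectral radius, and $\operatorname{proj}$ for the Euclidean projection. We set $[a,b]=\{x\mid a\le x\le b\}$ and $\operatorname{osc}Y=\max Y-\min Y$.

*Monotone systems* [7]: The system
$$\dot x=f(x,u),\qquad y=g(x),\tag{1}$$
with $u\in\mathbb R^m$ and $y\in\mathbb R^p$, is monotone if it is forward complete, $g$ is nondecreasing, and ordered initial states and inputs give ordered states. For locally Lipschitz $f$, the last property holds if each $f_i$ is nondecreasing in $u$ and in $x_j$, $j\ne i$. The system has steady-state map $k_x$ if every solution with constant input $u$ converges to $k_x(u)$. We then write $k_y=g\circ k_x$.

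The next fact is standard [7], [8]. It follows by comparing $u$ with the constant inputs $\liminf u-\epsilon$ and $\limsup u+\epsilon$.

**Lemma 1.** If (1) is monotone and $g,k_x$ are continuous, then every solution with bounded input satisfies
$$k_y(\liminf u)\le\liminf y\le\limsup y\le k_y(\limsup u).$$

We also use two classical theorems. By Birkhoff's theorem [17], a continuous self-map of a nonempty compact metric space has a *uniformly recurrent* point, namely one that returns to each of its neighborhoods with bounded gaps. By McShane's theorem [18], a Lipschitz map on a subset of a Euclidean space has a globally Lipschitz extension.

## II. Problem statement

The input is constrained to a compact box $\mathcal U=[u^{\min},u^{\max}]$. The steady-state output map is
$$k_w(u)=k_\theta(u)+d,\qquad w=(\theta,d)\in\Theta\times\mathbb R^p,$$
where $w$ is unknown. If $\Theta$ is a singleton, the controller knows the sensitivity exactly, as in [6].

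**Assumption 1.** The set $\Theta$ is a compact metric space, $k_\theta(u)$ is continuous in $(\theta,u)$, and each $k_\theta:\mathbb R^m\to\mathbb R^p$ is nondecreasing and locally Lipschitz. The loss $J:\mathcal U\times\Theta\times\mathbb R^p\to\mathbb R_{\ge0}$ is continuous.

Assumption 1 holds throughout. The main example of a loss is the optimality gap of a continuous cost $\Phi$,
$$J(u,w)=\Phi(u,k_w(u))-\min_{v\in\mathcal U}\Phi(v,k_w(v)).\tag{2}$$

Let $\mathcal P_w$ be the class of monotone plants (1), of any order, with $f,g$ locally Lipschitz, $k_x$ continuous, and $k_y=k_w$. This class is invariant under rescaling of time. Hence a guarantee on all of $\mathcal P_w$ holds for every ratio between the timescales of controller and plant.

A *compact controller* consists of a period $T>0$, a compact metric space $Z$, and, for each continuous $y:[0,T]\to\mathbb R^p$, a compact set
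$$\mathcal G(y)\subseteq Z\times C([0,T];\mathcal U)\times Z$$
whose first projection is $Z$. The inclusion $(z,u,z')\in\mathcal G(y)$ means that the controller, starting from $z$ and measuring $y$ for one period, can apply $u$ and end in $z'$. A closed-loop solution is a plant trajectory together with a concatenation of such transitions.

This class contains every Lipschitz differential equation with a compact invariant set and continuous output map. It also contains the controller of [6],
$$\dot u=\Pi_{\mathcal U}\big(u,-\alpha\nabla\Phi_u(u)-\alpha\nabla k_y(u)^\top\nabla\Phi_y(y)\big),\tag{3}$$
where $\Phi=\Phi_u+\Phi_y$ and $\Pi_{\mathcal U}$ is the projection on the tangent cone. Primal-dual and dither-based schemes with states confined to a compact set are included as well.

A *sampled controller* reads a measurement $y_n$ of $y(nT)$ and holds an input $u_n=\sigma(y_0,\dots,y_n)\in\mathcal U$ on $[nT,(n+1)T)$. The map $\sigma$ is arbitrary. The controller is *digital* if
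$$z_n=G(z_{n-1},y_n),\qquad u_n=h(z_n),$$
with finitely many states, and each $G(z,\cdot)$ is locally constant outside a closed nowhere dense set of thresholds. Digital controllers are compact.

For a compact controller $\mathcal C$, define
$$L_R(\mathcal C)=\sup\ \limsup_{t\to\infty}J(u(t),w).$$
The supremum is over all $w$ with $\|d\|\le R$, all plants in $\mathcal P_w$, and all closed-loop solutions, from any initial state of plant and controller. Our goal is to minimize $L_R$.

## III. Minimax OFO for monotone systems

Consider the following *steady-state game*. In round $n$, Nature chooses $y_n\in\mathbb R^p$ and the controller answers with $u_n\in\mathcal U$. We say that $w$ *explains* the resulting play if
$$k_w(\liminf u_n)\le\liminf y_n\le\limsup y_n\le k_w(\limsup u_n).\tag{4}$$
The payoff is the supremum of $\limsup_n J(u_n,w)$ over all $w$ that explain the play, and is zero if there are none. The value of the game is
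$$V=\inf_\sigma\ \sup_{(y_n)}\ \text{payoff}\ \in[0,\infty],$$
where $\sigma$ ranges over all maps from finite output histories to $\mathcal U$.

Near-optimal controllers have a simple form. A *list controller* stores an ordering of a finite grid $\hat Y\subset\mathbb R^p$. It rounds each measurement to $\hat Y$, moves that point to the front of the list, and applies an input that depends only on the list. It is digital. Repeating a measurement does not change its state, so it is a hysteresis element with no time constant to tune.

**Theorem 1.** It holds that
$$\lim_{R\to\infty}\ \inf_{\mathcal C\ \mathrm{compact}}L_R(\mathcal C)=V.$$
More precisely:

(i) Let $\lambda>V$ and $R>0$. There are a list controller and $\nu>0$ with the following property. For every $T>0$, every $w$ with $\|d\|\le R$, every plant in $\mathcal P_w$ and every bounded set of initial plant states, there is $N$ such that $J(u_n,w)>\lambda$ for at most $N$ indices $n$. The same $N$ works for all initial lists and all measurement errors bounded by $\nu$.

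(ii) Let $0\le\lambda<V$. There is $R$ such that, for every compact controller, there are $w$ with $\|d\|\le R$, a plant in $\mathcal P_w$ of order at most $2m+7$, and a closed-loop solution without measurement errors such that $\limsup_{t\to\infty}J(u(t),w)>\lambda$.

**Remark 1.** By Lemma 1, every plant produces an explained play. The difficulty is in the other direction. Nature may react nonmonotonically to the inputs and wait longer and longer between moves, whereas (ii) requires one time-invariant monotone system. Note also that the order of this system does not depend on the controller.

The solution in (ii) need not be attracting, and a controller could avoid compactness by letting its gain range over $(0,1]$. The next theorem addresses both points.

**Theorem 2.** Let $0\le\lambda<V$. There is $R$ such that the following hold, in each case for some $w$ with $\|d\|\le R$.

(i) For every digital controller, there is a plant in $\mathcal P_w$ for which the closed loop has a periodic solution with $\max_nJ(u_n,w)>\lambda$. This solution attracts all solutions with the same initial controller state and a nearby initial plant state. The plant is a chain of identical first-order lags followed by a nondecreasing output map.

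(ii) For every sampled controller, there are a plant in $\mathcal P_w$ and a state $x_0$ with the following property. For all $N$ and $\nu>0$, there is a finite measurement history after which the controller, connected to this plant at $x_0$, gives $J(u_n,w)>\lambda$ for more than $N$ indices, under suitable measurement errors bounded by $\nu$.

**Remark 2.** The history in Theorem 2(ii) can be viewed as the effect of past disturbances. Call *recovery time* the number of periods subsequently spent above the level $\lambda$. For $\lambda>V$, one controller bounds it on each plant, uniformly over histories and small measurement errors. For $\lambda<V$, no sampled controller does.

## IV. Explicit conditions

In this section $\Theta$ is a singleton, and we write $k$ for $k_\theta$ and $J(u,d)$ for the loss. We first ask when the loss can be made arbitrarily small.

**Assumption 2.** The cost $\Phi$ is continuous. For each $d$, the function $\Phi(u,k(u)+d)$ has a unique minimizer $u^\star(d)$ in $\mathcal U$. For each $y$, the equation $u=u^\star(y-k(u))$ has a unique solution $u=K(y)$.

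The map $K$ has closed graph and is therefore continuous. By the *convex case* we mean that $k(u)=Su$ and $\Phi=\Phi_u(u)+\Phi_y(y)$ is continuously differentiable, with $\Phi_u$ strictly convex and $\Phi_y$ convex. The optimality conditions show that Assumption 2 then holds with
$$K(y)=\operatorname*{argmin}_{u\in\mathcal U}\ \Phi_u(u)+\nabla\Phi_y(y)^\top Su,$$
which is the map underlying the small-gain iteration of [6].

Call a compact set $Y\subset\mathbb R^p$ with more than one point *expanding* if
$$[\operatorname{osc}Y]_l<k_l(\max K(Y))-k_l(\min K(Y))\quad\text{whenever }[\operatorname{osc}Y]_l>0.\tag{5}$$
If $Y$ is expanding, so is the smallest box containing it.

**Theorem 3.** Let Assumption 2 hold and let $J$ be given by (2). Then $V=0$ if and only if no box is expanding. In that case, for any $\delta,T>0$, the backlash controller
$$v_n=\operatorname{proj}_{[y_n-\delta,\,y_n+\delta]}(v_{n-1}),\qquad u_n=K(v_n)\tag{6}$$
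ensures $u_n\to u^\star(d')$ for some $d'$ with $\|d'-d\|\le\delta$. This holds for every $d$, every plant in $\mathcal P_d$ and every initial condition.

No monotonicity of the controller is required here.

**Corollary 1.** Let $k(u)=Su$, $0\in\operatorname{int}\mathcal U$, and $\Phi=u^\top Q_uu+y^\top Q_yy$, with $Q_u\succ0$ diagonal and $Q_y\succeq0$. For the loss (2),
$$V=0\iff\varrho\big(S\,|Q_u^{-1}S^\top Q_y|\big)\le1.$$

For $Q_u=\beta_uI$ and $Q_y=\beta_yI$, the condition is $\beta_u\ge\beta_y\|S\|_2^2$. The strict inequality is the sufficient condition of [6, Cor. 1]. That threshold therefore limits all compact controllers.

Next, add the output constraint $y_1\le0$. Call $d$ *strictly feasible* if $k_1(u^{\min})+d_1<0$.

**Corollary 2.** In the convex case, suppose that $u^\star(d)$ violates the constraint for some strictly feasible $d$. Let $J$ be any continuous loss that, for strictly feasible $d$, vanishes only at the constrained minimizer. Then $V>0$.

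Thus no compact controller solves such a constrained problem exactly for all monotone plants and offsets. This answers the output-constraint question of [6] negatively for this class of controllers and plants.

For scalar plants, the minimax input error has a closed form.

**Theorem 4.** Let $m=p=1$ and $k(u)=su$ with $s>0$. Let $J(u,d)=|u-u^\star(d)|$, where $u^\star:\mathbb R\to\mathcal U$ is nonincreasing and $1/s$-Lipschitz, as it is in the convex case. Then
$$V=\frac12\sup_{d\le d'}\Big(u^\star(d)-u^\star(d')-\frac{d'-d}{2s}\Big).\tag{7}$$

In particular, $V=0$ exactly when the optimal input cancels at most half of any change in the disturbance.

**Remark 3.** Let $\Phi=\beta_uu^2+\beta_y(y-y_{\rm ref})^2$, $\gamma=\beta_ys^2/\beta_u$ and $D=u^{\max}-u^{\min}$. The unconstrained minimizer $u^\circ(d)$ has slope $-\gamma/((1+\gamma)s)$, so (7) gives
$$V=\frac D4\Big(1-\frac1\gamma\Big)_+.\tag{8}$$
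Suppose $\gamma>1$. Add $\bar\beta(u-c)^2$ to the cost, where $c$ is the midpoint of $\mathcal U$ and $\bar\beta>\beta_ys^2-\beta_u$. By [6, Th. 1, Lem. 2–4], the controller (3) then converges, for every $\alpha>0$, to the regularized minimizer
$$\operatorname{proj}_{\mathcal U}\big(c+q(u^\circ-c)\big),\qquad q=\frac{\beta_u+\beta_ys^2}{\beta_u+\beta_ys^2+\bar\beta}.$$
Its worst-case error is $D(1-q)/2$, which tends to (8) as $\bar\beta\downarrow\beta_ys^2-\beta_u$. Hence, in this case, no compact controller improves on regularization.

## V. Examples

### A. Quadratic cost

The first example in [6] has $s=1$, $\mathcal U=[-0.7,1]$, $\beta_y=1$ and $\beta_u=1.1$, so $V=0$. If $\beta_u$ is lowered to $0.1$, then (8) gives $V=0.3825$. For every compact controller, some monotone plant with the same sensitivity then has a solution whose input error exceeds $0.38$ at arbitrarily large times.

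### B. A nonconvex problem that requires memory

Let $\mathcal U=[-1,1]$, $k(u)=u$ and $\Phi=y^2+2(1-u^2)$, which favors on/off operation. The gap (2) is
$$J(u,d)=1-u^2+2(ud+|d|).$$

Consider the relay with values $\pm1$ that switches to $-1$ when $y\ge1+\delta$ and to $1$ when $y\le-1-\delta$. By (4), the output oscillates asymptotically by at most $2$, so the relay switches finitely often. If it ends at $1$, then $d\le\delta$ and $J\le4\delta$. The other case is symmetric. Thus $V=0$, and the relay is globally $4\delta$-optimal on every plant in the class at every sampling rate.

In contrast, no memoryless rule $u=\pi(y)$ guarantees a payoff of at most $1/2$. For such a rule, constant outputs would force $|\pi|\ge1/\sqrt2$ and $\pi(2)<0<\pi(-2)$. There would then be two outputs less than $0.1$ apart at which $\pi$ has opposite signs. Alternating between them is explained by an interval of offsets of length greater than $1$, hence by some $d$ with $|d|>1/2$. One of the two inputs has the sign of $d$, and its loss exceeds $1$.

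## VI. Research directions

We characterized the best worst-case loss of compact controllers on monotone plants of unknown timescale. For a given output range and tolerance, a finite recursion produces either a controller or an adversary (Lemmas 2 and 3). However, the number of lists is factorial in the grid size. Efficient designs, and a multivariable version of (7), remain open. So does the minimax value when the plant is known to be linear, or when a fraction of its response is known to be fast.

## Appendix

Let $\kappa=\max_{\Theta\times\mathcal U}\|k_\theta(u)\|$. We say that $w$ explains a play *up to $\delta$* if the outer inequalities in (4) hold with slack $\delta$. It explains the play *strictly* if, in each output component, either both outer inequalities are strict or all four terms in (4) coincide.

### A. Preliminary results on the game

The first lemma specializes the methods of [13], [14]. Its monotonicity hypothesis allows each player to keep a list of the opponent's moves only.

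**Lemma 2.** Let $\hat Y,\hat U$ be finite sets. Label each pair $(Y,B)$ of nonempty subsets of $\hat Y,\hat U$ as good or bad, so that bad pairs remain bad when $Y$ shrinks or $B$ grows. Give a play the label of the pair of sets of moves that occur infinitely often. Then either the controller can ensure a good play, or Nature can ensure a bad play, by a function of the move-to-front list of the opponent's moves, from any initial list.

*Proof.* All subsets below are nonempty. Define two properties recursively:

- $C(Y,B)$: there is $B'\subseteq B$ such that $(Y,B')$ is good and $C(Y',B')$ holds for all $Y'\subsetneq Y$.
- $N(Y,B)$: there is $Y'\subseteq Y$ such that $(Y',B)$ is bad and $N(Y',B')$ holds for all $B'\subsetneq B$.

Property $C$ is preserved when $B$ grows, and $N$ when $Y$ grows. We show by induction on $|Y|+|B|$ that one of them holds. Suppose $(Y,B)$ is good. If $C(Y',B)$ holds for all $Y'\subsetneq Y$, then $C(Y,B)$ holds. Otherwise $N(Y',B)$ holds for some such $Y'$, and so does $N(Y,B)$. The case of a bad pair is symmetric.

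Suppose $C(\hat Y,\hat U)$ holds. Fix a witness $B'=\beta(Y,B)$ for each pair satisfying $C$. Given a list of $\hat Y$, let $Y_i$ be the set of its first $i$ entries. Put $B_{|\hat Y|+1}=\hat U$ and $B_i=\beta(Y_i,B_{i+1})$, which is well defined by downward induction. Play a fixed element of $B_1$.

Let $Y$ be the set of outputs that occur infinitely often, and $i=|Y|$. Eventually $Y_i=Y$ and the rest of the list stops changing. From then on $B_i$ is constant and contains all inputs. Since $(Y,B_i)$ is good, so is the play. If $N(\hat Y,\hat U)$ holds, exchange the roles of the players. ∎

A *machine* for Nature has finitely many states, a finite output set $\hat Y$, and a finite $\eta$-net $\hat U\subset\mathcal U$. Its state determines $y_n$. It then reads any $\hat u_n\in\hat U$ with $\|\hat u_n-u_n\|\le\eta$, and its next state is a function of its state and $\hat u_n$. It *forces* $(\lambda,R)$ if every resulting play, from every initial state, is strictly explained by some $w$ with $\|d\|<R$ and $\limsup J(u_n,w)>\lambda$.

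**Lemma 3.** Let $\rho,\epsilon>0$ and $\lambda\ge0$. At least one of the following holds.

(A) There are $\delta\in(0,1)$ and a list controller such that, from any initial list, $J(u_n,w)\le\lambda$ eventually, whenever $\|y_n\|\le\rho$ eventually and $w$ explains the play up to $\delta$.

(B) Some machine forces $(\lambda-\epsilon,\rho+\kappa+3)$.

*Proof.* Choose $\delta\le1/10$ such that, for offsets of norm at most $\rho+\kappa+2$, changing $u$ by at most $\delta$ and $d$ by at most $8\delta$ changes $J$ by at most $\epsilon$. Choose $\eta\le\delta$ such that changing $u\in\mathcal U$ by at most $\eta$ changes every $k_\theta(u)$ by at most $\delta$. Let $\hat U$ be a finite $\eta$-net of $\mathcal U$ and $\hat Y=\delta\mathbb Z^p\cap[-\rho-1,\rho+1]^p$. Call $(Y,B)$ bad if, for some $w$,
$$Y\subseteq[k_w(\min B)-2\delta,\ k_w(\max B)+2\delta],\qquad\max_{u\in B}J(u,w)>\lambda.\tag{9}$$
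Lemma 2 applies. If the controller wins, (A) follows, since rounding changes $y_n$ by at most $\delta/2$.

Otherwise, let $\hat y_n$ be Nature's winning move, a function of the list of $\hat U$. The machine stores this list and $y_n\in\hat Y$, and plays
$$y_n=\operatorname{proj}_{[\hat y_n-4\delta,\ \hat y_n+4\delta]}(y_{n-1}).\tag{10}$$
This point belongs to $\hat Y$. For a given play, let $(\theta,\hat d)$ witness (9) for $(\hat y_n,\hat u_n)$. Then $\|\hat d\|\le\rho+\kappa+1+2\delta$.

Fix an output component $l$. Let $A^-$ and $A^+$ be the $l$-th components of $k_\theta(\liminf u_n)+\hat d$ and $k_\theta(\limsup u_n)+\hat d$. Eventually $\hat y_{n,l}\in[A^--3\delta,A^++3\delta]$. There are two cases.

If $y_{n,l}$ is not eventually constant, its upper limit is reached infinitely often by an upward move. Such a move ends at $\hat y_{n,l}-4\delta\le A^+-\delta$. Likewise, its lower limit is at least $A^-+\delta$. We keep $d_l=\hat d_l$.

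If $y_{n,l}$ is eventually constant, its value is within $7\delta$ of $[A^-,A^+]$. We shift $\hat d_l$ by at most $8\delta$, so that the value lies in the interior of the shifted interval, or equals its only point.

The resulting $w$ explains the play strictly. Moreover, $\|d\|\le\rho+\kappa+2$ and $\limsup J(u_n,w)>\lambda-\epsilon$. ∎

**Lemma 4.** If $0\le\lambda<V$, some machine forces $(\lambda,R)$ for some $R$.

*Proof.* Take $\lambda<\lambda'<V$. Suppose (A) holds at level $\lambda'$ for every positive integer $\rho$. In each round, use the list controller for the smallest such $\rho$ that bounds all outputs so far. Explained plays are bounded, so this strategy switches finitely often on them, and its payoff is at most $\lambda'$. This contradicts $\lambda'<V$. Hence (B) holds for some $\rho$, with $\epsilon=\lambda'-\lambda$. ∎

### B. Proof of Theorem 1(i)

Apply Lemma 3 with $\rho=\kappa+R+1$ and $\epsilon<\lambda-V$. Alternative (B) would give $V\ge\lambda-\epsilon$, so (A) holds. Let $\nu=\delta/2$.

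Fix the plant, $T$ and the bounded set of initial states. By comparison with the constant inputs $u^{\min}$ and $u^{\max}$, all trajectories stay in a fixed box. Start the plant at the lowest or highest corner of this box, with a constant input $c=\min B$ or $c=\max B$, where $B\subseteq\hat U$. There are finitely many such solutions. So, for some integer $W\ge1$, all their outputs at time $WT$ are within $\delta/2$ of $k_w(c)$. By monotonicity, the measurements satisfy
$$k_w(\min B_n)-\delta\le y_n\le k_w(\max B_n)+\delta,\qquad B_n=\{u_{n-W},\dots,u_{n-1}\},\tag{11}$$
for $n\ge W$. In particular, $\|y_n\|\le\rho$.

Let $\omega_n$ consist of the list after reading $y_n$ and the inputs $u_{n-W+1},\dots,u_n$. Suppose $\omega_n=\omega_{n'}$ with $W\le n<n'$. Repeating the measurements $y_{n+1},\dots,y_{n'}$ then gives a periodic play of the list controller. Its inputs include every element of $B_{n+1},\dots,B_{n'}$, because $u_i=u_{i+n'-n}$ for $n-W<i\le n$. By (11), $w$ explains this play up to $\delta$. Hence $J(u_n,w)=J(u_{n'},w)\le\lambda$.

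Each value of $\omega_n$ with $J(u_n,w)>\lambda$ thus occurs at most once for $n\ge W$. We can take $N=W+|\hat Y|!\,|\hat U|^W$. ∎

### C. Proof of Theorem 1(ii)

From now on we rescale time so that $T=1$. We first construct a monotone signal generator.

**Lemma 5.** Let $(y_n)_{n\ge0}$ take finitely many values, and let $y(t)$ be its piecewise linear interpolation. There are nondecreasing, globally Lipschitz maps $F:\mathbb R^7\to\mathbb R^7$ and $H:\mathbb R^7\to\mathbb R^p$, and a bounded solution of $\dot\xi=-\xi+F(\xi)$, such that $H(\xi(t))=y(t)$ for $t\ge0$.

*Proof.* Extend the sequence constantly to negative $n$, and label its values by digits $c_n\in\{0,\dots,M-1\}$. Put
$$r_n=\Big(\sum_{i\ge0}c_{n+i}(2M)^{-i},\ \sum_{i\ge0}c_{n-1-i}(2M)^{-i}\Big).$$
If two digit strings first differ at position $i$, their sums differ by between $\frac12(2M)^{-i}$ and $M(2M)^{-i}$. Therefore $r_{n\pm1}$ and $y_n$ are Lipschitz functions of $r_n$.

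Let $\psi$ be smooth, supported in $(-\frac12,\frac12)$, and equal to $1$ on $[-\frac13,\frac13]$. Define the first six coordinates of $\xi(t)$ as
$$\Big(\cos2\pi t,\ \sin2\pi t,\ \sum_n\psi(t-n)r_n,\ \sum_n\psi(t-n-\tfrac12)r_n\Big),$$
and choose the seventh so that $\sum_i\xi_i(t)=0$. We claim that, for some $L$,
$$\|\dot\xi(t)-\dot\xi(t')\|+\|y(t)-y(t')\|\le L\|\xi(t)-\xi(t')\|.$$

If $t-t'$ is at distance at least $1/6$ from $\mathbb Z$, the first two coordinates bound the right side away from zero, while the left side is bounded. Otherwise, write $t=n+\tau$ and $t'=n'+\tau'$, with $|\tau-\tau'|<1/6$ and with $\tau,\tau'$ both in $[-\frac13,\frac13]$ or both in $[\frac16,\frac56]$. Then $\|\xi(t)-\xi(t')\|$ bounds $|\tau-\tau'|$ and $\|r_n-r_{n'}\|$ up to a constant. The claim follows, because $\dot\xi(n+\tau)$ and $y(n+\tau)$ are Lipschitz functions of $(\tau,r_n)$.

McShane's theorem now gives globally Lipschitz $F,H$ with $F(\xi)=\dot\xi+\xi$ and $H(\xi)=y$ along the curve. As in [16], add a large multiple of $\sum_i\xi_i$ to each of their components. This makes them nondecreasing and does not change them on the curve. ∎

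*Step 1: A recurrent play.* Take the machine from Lemma 4 and any compact controller. On $[n-1,n]$, feed the controller the linear segment from $y_{n-1}$ to $y_n$. Let $u_n$ be the final value of its input on that interval.

Record each round by $y_{n-1}$, the machine state, $\hat u_n$, and the controller transition. There are finitely many segments, so the records lie in a compact metric space. The sequences of records compatible with both machine and controller form a nonempty, closed, shift-invariant subset of the product space. By Birkhoff's theorem, one of them is uniformly recurrent. Let $u(t),y(t)$ be its signals, and put $a=\inf_tu(t)$ and $b=\sup_tu(t)$.

Some $w$ with $\|d\|<R$ strictly explains this play and satisfies $\limsup_tJ(u(t),w)>\lambda$. Every value of $y_n$ recurs, and $[a,b]$ contains all $u_n$. We may thus assume that, for each $l$, either
$$k_{w,l}(a)<\min_ty_l(t)\le\max_ty_l(t)<k_{w,l}(b)\tag{12}$$
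or these four numbers coincide. Indeed, the only other possibility is a constant $y_l$ at an endpoint of a nondegenerate interval. It is removed by an arbitrarily small change of $d_l$.

It remains to find a plant in $\mathcal P_w$ that maps $u(\cdot)$ to $y(\cdot)$. If $a=b$, take $\dot x=u-x$, $y=k_w(x)$ and $x(0)=a$. Otherwise, fix $j$ with $a_j<b_j$.

*Step 2: The plant.* Let $F,H$ be as in Lemma 5. For parameters $\mu,\Lambda\ge1$, set $\phi(r)=\max\{\mu r,r/\mu\}$. Let $\zeta(u)\in\mathbb R^7$ have all entries equal to $\Lambda(u_j-(a_j+b_j)/2)$. Consider
$$\begin{aligned}
\dot x^+&=\phi(u-x^+),\qquad\dot x^-=-\phi(x^--u),\\
\dot\xi&=-\xi+\operatorname{med}\big(\zeta(x^-),F(\xi),\zeta(x^+)\big),\\
y&=\operatorname{med}\big(k_w(x^-),H(\xi),k_w(x^+)\big).
\end{aligned}\tag{13}$$
The vector field is globally Lipschitz, and the system is monotone because the median is nondecreasing in each argument. For constant $u$, both $x^\pm$ converge to $u$. A median lies between any two of its arguments, so $\xi\to\zeta(u)$ and $y\to k_w(u)$. Hence (13) belongs to $\mathcal P_w$, and its order is $2m+7$.

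*Step 3: The plant reproduces the play.* Apply $u(\cdot)$ with $x^+(0)=b$ and $x^-(0)=a$. Both states remain in $[a,b]$. Let $\epsilon>0$ and $D=\|b-a\|$.

By uniform recurrence, there are $W,\tau>0$ such that, for each component $i$, every interval of length $W$ contains an interval of length $\tau$ on which $u_i>b_i-\epsilon$. On the latter, $(b_i-\epsilon-x_i^+)_+$ decays at exponential rate at least $\mu$. At all times, $\dot x_i^+\ge-D/\mu$. Therefore
$$x^+(t)\ge b-\epsilon-De^{-\mu\tau}-DW/\mu\qquad(t\ge0).$$
A symmetric bound holds for $x^-$. For large $\mu$, the states $x^+$ and $x^-$ thus stay within $2\epsilon$ of $b$ and $a$.

Choose $\epsilon<(b_j-a_j)/8$ so small that (12) persists with $x^-(t),x^+(t)$ in place of $a,b$. Then choose $\Lambda$ so that $\Lambda(b_j-a_j)/4$ exceeds $\|F\|$ along the solution in Lemma 5. Along that solution, the first median in (13) equals $F(\xi)$, so it also solves (13). The second median equals $H(\xi)=y(t)$ in the components satisfying (12). In the remaining components, $k_{w,l}$ is constant on $[a,b]$ and equals $y_l$. This gives the required closed-loop solution.

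The limit formula in Theorem 1 follows from (i) and (ii), since $L_R$ is nondecreasing in $R$. ∎

### D. Proof of Theorem 2

*(i)* Apply Lemma 4 at a level strictly between $\lambda$ and $V$. Translate the machine's outputs by a small vector so that they avoid the controller's thresholds. This is possible because a finite union of nowhere dense sets is nowhere dense. By uniform continuity of $J$, the translated machine forces $(\lambda,R)$ after $R$ is increased by one.

Fix $\hat u_n$ as a function of $u_n$. Machine and controller then form a deterministic finite system, which has a periodic orbit. Let $w$ strictly explain it with $\max_nJ(u_n,w)>\lambda$, and let $P$ be the least period of $(u_n)$.

The machine's list is $P$-periodic on this orbit: its visited entries are ordered by their last occurrence, and the others never move. The composition of $P$ consecutive projections (10) is a projection onto a box, hence idempotent. Its periodic points are fixed, so $(y_n)$ is also $P$-periodic.

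The $P$ vectors $(u_{n-1},\dots,u_{n-P})$, $0\le n<P$, are distinct and have the same sum of entries. They are therefore pairwise incomparable. For an integer $q$, consider the chain
$$\dot x^i=2q(x^{i-1}-x^i),\qquad x^0=u,\qquad1\le i\le q(2P-1).$$
Let $X=(X^1,\dots,X^P)$ with $X^r=x^{q(2r-1)}$. The impulse response from $u$ to $X^r$ is a probability density with mean $r-\frac12$ and variance $(2r-1)/(4q)$. So the value $X_n$ of the periodic response at time $n$ tends to $(u_{n-1},\dots,u_{n-P})$ as $q\to\infty$.

For large $q$, the $X_n$ are pairwise incomparable. For large $\Lambda$, the nondecreasing Lipschitz map
$$H(X)=\max_{0\le n<P}\big(y_n-\Lambda\|(X_n-X)_+\|\big)$$
then satisfies $H(X_n)=y_n$. Equip the chain with the output
$$y=\operatorname{med}\big(k_w(\min_rX^r),\ H(X),\ k_w(\max_rX^r)\big).$$
This plant belongs to $\mathcal P_w$. All $X_n^r$ lie in $[\min u_n,\max u_n]$, and the explanation is strict, so the output at $X_n$ equals $y_n$ for large $q$.

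Finally, the chain is linear and exponentially stable, and the $y_n$ avoid the thresholds. A small perturbation of the plant state thus leaves the controller's sequence unchanged, and it decays to zero.

*(ii)* Let $\hat Y$ be the output set of the machine in Lemma 4, which does not depend on the controller. For each finite word $\chi$ over $\hat Y$, define $z_\chi(v)=\sigma(\chi v)$ on nonempty finite words $v$. Let $Z$ be the closure of $\{z_\chi\}$ under pointwise convergence. It is compact and metrizable.

Define a compact controller on $Z$ as follows. In state $z$, it rounds its sample to a point $y\in\hat Y$, applies $z(y)$, and moves to the state $v\mapsto z(yv)$. Appendix C gives a plant and a solution, starting from some $(x_0,z)$, whose samples lie in $\hat Y$ and whose loss exceeds $\lambda$ in infinitely many periods.

Fix a horizon containing $N+1$ of these periods, and take $z_\chi$ close to $z$. After the history $\chi$, the same samples make the original controller produce arbitrarily close inputs on this horizon. By continuous dependence, the plant outputs are then within $\nu$ of those samples, and the $N+1$ losses still exceed $\lambda$. Take the differences as measurement errors. ∎

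### E. Proof of Theorem 3

**Lemma 6.** Let $\Theta$ be a singleton and $\lambda>V$. For any $y^1,\dots,y^r$, there are $u^i\in\mathcal U$ with $J(u^i,y^i-k(u^i))\le\lambda$ and the following property. If
$$\operatorname{osc}\{y^i\}\le k(\max_iu^i)-k(\min_iu^i),\tag{14}$$
then $J(u^i,d)\le\lambda$ for all $i$, where $d=\min_iy^i-k(\min_iu^i)$. If $V=0$, the same holds with $\lambda=0$, provided (14) is strict in each component in which its left side is positive.

*Proof.* Take a strategy with payoff at most $\lambda$. Suppose that, after some history, Nature repeats $y$ forever. For every limit point $\bar u$ of the inputs, the offset $y-k(\bar u)$ explains the play. So the inputs approach the closed set
$$A(y)=\{u\in\mathcal U\mid J(u,y-k(u))\le\lambda\}.$$
Now let Nature cycle through the $y^i$, holding $y^i$ in the $j$-th cycle until the input is within $1/j$ of $A(y^i)$. The inputs have limit points $u^i\in A(y^i)$. Under (14), $d$ explains this play, which proves the first claim. For the second, let $\lambda\downarrow0$ along a sequence on which all $u^i$ converge. ∎

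*Necessity.* From an expanding box, select points $y^i$ at which each component of $K$ attains its minimum and its maximum. If $V=0$, Lemma 6 gives $u^i=K(y^i)$, and (5) implies that all $u^i$ are minimizers for the same offset. By (5) they are not all equal, which contradicts Assumption 2.

*Sufficiency.* Consider a play of (6) explained by $d$. Let $Y$ be the compact set of limit points of $(v_n)$. Then $K(Y)$ is the set of limit points of $(u_n)$.

An upward move of $v_{n,l}$ ends at $y_{n,l}-\delta$, so for $n\ge n_0$,
$$v_{n,l}\le\max\Big\{v_{n_0,l},\ \sup_{i\ge n_0}y_{i,l}-\delta\Big\}.$$
If $v_{n,l}$ does not converge, we can take arbitrarily large $n_0$ with $v_{n_0,l}<\limsup v_{n,l}$. Hence $\limsup v_{n,l}\le\limsup y_{n,l}-\delta$. The symmetric bound and (4) give
$$[\operatorname{osc}Y]_l\le k_l(\max K(Y))-k_l(\min K(Y))-2\delta.$$
Since no set is expanding, $Y$ is a single point $v$. Thus $u_n\to u=K(v)$ and $y_n\to k(u)+d$. The offset $d'=v-k(u)$ satisfies $\|d'-d\|\le\delta$ and $u=u^\star(d')$. By Lemma 1, this proves the claim about plants.

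To obtain $V=0$, fix $\lambda>0$. Let $\rho$ be the least positive integer bounding the outputs seen so far. Run (6) with a width $\delta(\rho)$ such that $J(u^\star(d'),d)\le\lambda$ whenever $\|d\|\le\rho+\kappa$ and $\|d'-d\|\le\delta(\rho)$. On explained plays the width is eventually constant, so the payoff is at most $\lambda$. ∎

### F. Proof of Corollary 1

Here $K(y)=\operatorname{proj}_{\mathcal U}(-Ly)$, with $L=Q_u^{-1}S^\top Q_y$. A box $Y$ with widths $\omega$ satisfies $\operatorname{osc}K(Y)\le|L|\omega$, with equality for small boxes centered at zero.

If $Y$ is expanding, then $S|L|\omega\ge(1+\epsilon)\omega$ for some $\epsilon>0$. Iterating this inequality gives $\varrho(S|L|)>1$. Conversely, if $\varrho(S|L|)>1$, a small multiple of a nonnegative Perron eigenvector gives the widths of an expanding box. Theorem 3 concludes the proof. ∎

### G. Proof of Corollary 2

Start from the offset in the statement and decrease $d_1$. By continuity of $u^\star$, we reach a strictly feasible offset whose optimal output $y^\circ$, computed without the output constraint, has $y_1^\circ=0$. Thus $k_1(K(y^\circ))>k_1(u^{\min})$. Let $y^\pm=y^\circ\pm\eta e_1$, with $\eta>0$ so small that $k_1(K(y^-))>k_1(u^{\min})+3\eta$.

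Suppose $V=0$, and take $u^\pm$ from Lemma 6. The offset $y^--k(u^-)$ is strictly feasible, and the constraint is inactive at its minimizer $u^-$. By convexity, $u^-=K(y^-)$. The input $u^+$ has zero loss but violates the constraint for the offset $y^+-k(u^+)$. That offset is therefore not strictly feasible, which means $k_1(u^+)\le k_1(u^{\min})+\eta$.

Hence $k_1(u^-)-k_1(u^+)>2\eta$, and Lemma 6 gives $J(u^-,d)=0$ for $d=y^--k(\min\{u^-,u^+\})$. This offset is strictly feasible, yet $k_1(u^-)+d_1>\eta$. This is a contradiction. ∎

### H. Proof of Theorem 4

Rescale outputs and offsets so that $s=1$. In the convex case, adding the optimality conditions for two offsets shows that the increments of the optimal input and output satisfy $\Delta u\,\Delta y\le0$. Since $\Delta y=\Delta u+\Delta d$, the map $u^\star$ is indeed nonincreasing and $1$-Lipschitz. Let $E$ be the right side of (7).

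*Upper bound.* The function
$$\tilde u(d)=\operatorname{proj}_{\mathcal U}\Big(E+\inf_{d'}\big(u^\star(d')+|d-d'|/2\big)\Big)$$
is $\frac12$-Lipschitz. The infimum lies in $[u^\star(d)-2E,u^\star(d)]$, so $|\tilde u-u^\star|\le E$.

The equation $u=\tilde u(y-u)$ has a unique solution $\tilde K(y)$, and $\tilde K$ is $1$-Lipschitz. No set is expanding for $\tilde K$. By the sufficiency argument in Appendix E, the strategy (6) with $\tilde K$ converges on explained plays to $\tilde u(d')$, where $|d'-d|\le\delta$. Its payoff is at most $E+\delta/2$, so $V\le E$.

*Lower bound.* Suppose $V<\lambda<\lambda'<E$. Choose $d<d'$ with
$$u^\star(d)-u^\star(d')-(d'-d)/2>2\lambda'.$$
Put $b=u^\star(d)-\lambda'$ and $a=u^\star(d')+\lambda'$. Since $u^\star$ is $1$-Lipschitz,
$$2\lambda'<(d'-d)/2<b-a<d'-d.$$
The outputs $y^1=b+d$ and $y^2=a+d'$ thus satisfy $|y^2-y^1|<b-a$. Take $u^1,u^2$ from Lemma 6.

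The function $u\mapsto u-u^\star(y^1-u)$ is nondecreasing. It equals $-\lambda'$ at $b$ and is at least $-\lambda$ at $u^1$, so $u^1>b$. Similarly, $u^2<a$. Hence (14) holds, and $u^1,u^2$ are both within $\lambda$ of one value of $u^\star$. This contradicts $u^1-u^2>b-a>2\lambda$. ∎
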